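\documentclass[12pt]{article}
\usepackage{times,fullpage,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{asm}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\Ball}{\textnormal{\textsc{Ball}}}
\newcommand{\Reg}{\textnormal{\textsc{Regret}}}
\newcommand{\LC}{LC\textsuperscript{3}}

\title{A Short Proof of Information Theoretic Regret Bounds\\
for Online Nonlinear Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
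Kakade, Krishnamurthy, Lowrey, Ohnishi and Sun (2020) proved a $\sqrt T$ regret
bound for an optimistic algorithm, \LC{}, that controls an unknown nonlinear
system with Gaussian noise and mean dynamics in a known Reproducing Kernel Hilbert
Space. This work gives a short, self-contained proof of their theorem, for the same
algorithm and under the same assumptions: costs and features may be unbounded,
and the feature space may be infinite dimensional. The main step pairs the
likelihood ratio of a candidate model with that of its reflection through the
true model, and applies the inequality $L+1/L\ge 2+(1-L)_+^2$. It needs no value
functions, stopping times or chain rules for divergences. The proof also
removes all explicit dependence on the horizon from the bound.
\end{abstract}

\section{Introduction}

The analysis of an optimistic, model-based learner usually has three parts. The true model
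stays in a confidence set; the widths of these sets have a small sum along the
observed data; and a \emph{simulation lemma} converts errors in the model into errors
in cost. For continuous control the last part is delicate. States and costs are
unbounded, and a controller that behaves well on the true system can have
infinite expected cost on a nearby one.

\citet{kakade2020} overcame this difficulty for a broad class of nonlinear
systems, assuming only that the total cost has a bounded second moment under the
true dynamics. Their argument follows two value functions step by step and stops
when they cross. We show that one comparison of whole trajectories is enough,
and that the comparison takes a few lines.

\paragraph{The Online Nonlinear Control Problem.}
An episode starts at a given state $x_0\in\R^d$ and evolves as
\[
x_{h+1}=W^\star\phi(x_h,u_h)+\sigma\xi_h,\qquad h=0,\dots,H-1,
\]
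with independent $\xi_h\sim\mathcal N(0,I_d)$ and $\sigma>0$. The controls $u_h$ belong to an
arbitrary set $\mathcal U$. The feature map $\phi$ is known and takes values in a
separable Hilbert space $\mathcal H$, while the bounded linear map
$W^\star:\mathcal H\to\R^d$ is unknown. This is the \emph{kernelized nonlinear
regulator} (KNR). A policy $\pi$ from a class $\Pi$ chooses $u_h=\pi(x_h,h)$. For
a cost function $c\ge0$ and a model $W$, put
\[
J^\pi(c,W)=\E\Big[\sum_{h=0}^{H-1}c(x_h,u_h)\Bigm|\pi,W\Big],\qquad
V^\pi(c)=\E\Big[\Big(\sum_{h=0}^{H-1}c(x_h,u_h)\Big)^2\Bigm|\pi,W^\star\Big],
\]
and $J^\star(c)=\min_{\pi\in\Pi}J^\pi(c,W^\star)$. In episode $t$ the learner is
shown a cost function $c^t$, selects $\pi^t\in\Pi$, and runs it on the true system.
Its regret is
\[
\Reg_T=\sum_{t=0}^{T-1}\Big(\sum_{h=0}^{H-1}c^t(x_h^t,u_h^t)-J^\star(c^t)\Big).
\]

\paragraph{Our Contributions.}
We reprove the main theorem of \citet[Theorem~3.2]{kakade2020} in a stronger
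form. Here is a special case.

\begin{theorem}[Informal; bounded costs and features]
If the costs lie in $[0,1]$ and $\phi$ is a bounded map into $\R^{d_\phi}$, then
the \LC{} algorithm satisfies
\[
\E[\Reg_T]\le\widetilde O\Big(\sqrt{d_\phi(d_\phi+d)\,H^2T}\Big),
\]
where $\widetilde O$ hides logarithms of $T$, $H$ and
$\|W^\star\|\sup\|\phi\|/\sigma$.
\end{theorem}

\begin{itemize}
\item (\emph{A shorter proof}) The original argument rests on ten lemmas, one of
them an imported self-normalized martingale inequality. Ours has three, all proved
here. The two probabilistic ones come from the same fact: a Gaussian likelihood
ratio has mean one.
\item (\emph{Horizon dependence}) The general bound sees $H$ only through the
second moment of the cost and the information gain. In the case above, $H^3$
improves to $H^2$. \citet[Section~5]{kakade2020} conjectured that this rate could be reached with
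additional moment assumptions; none are needed.
\item (\emph{Localized rates}) Their second theorem, whose leading term scales
with the optimal cost, follows from the same three lemmas with the same
improvement.
\end{itemize}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Hilbert norm of a vector and the spectral norm of an
operator, and $z_+=\max\{z,0\}$. All maps, including the learner's choices, are
taken to be measurable.

\section{Related Work}\label{sec:related}

The finite dimensional model was introduced for system identification by
\citet{mania2020}. The algorithm, the assumptions and the theorems reproved here
are due to \citet{kakade2020}. The only other analysis of \LC{} that we know is the
high-probability version of \citet[Appendix~E]{wagenmaker2023}, which adapts the
original proof. \citet{chen2022} treat the KNR with a different algorithm inside a general
framework. Recent analyses of related systems \citep{flynn2026,iten2026} still compare value functions one step at a time.

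Comparing the laws of whole trajectories is an established idea. It underlies
the Hellinger distance framework of \citet{foster2021}, and it has been used to save
horizon factors in imitation learning \citep{foster2024bc} and in contextual MDPs
\citep{levy2026}. By a different, variance-based analysis, \citet{wang2024} obtain nearly horizon-free bounds for
maximum likelihood methods with bounded returns.

The closest alternative to our simulation lemma comes from this line of work. One
can bound the cost difference by the Hellinger distance between trajectory laws,
and then apply the approximate chain rule of \citet{jayram2009}, in the form given
by \citet[Lemma~D.2]{foster2024oe}. We have not seen this carried out for \LC{},
but it would also remove the leading factor $\sqrt H$. The work then sits in the chain rule,
which those authors prove through a hypercube of hybrid distributions. Bounds of
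the same kind, which control the distance between two laws by a predictable
process, go back to \citet{kabanov1986}. What we add is a reflection
argument that proves the required Gaussian inequality directly. It also yields
the inequality in the logarithmic form that the regret analysis needs.

The remaining ideas are borrowed. Optimism with a log-determinant potential comes
from linear and kernel bandits \citep{dani2008,srinivas2010}, and we use the
episodic form of \citet{kakade2020}. The confidence bound uses the method of
mixtures \citep{delapena2004,abbasi2011}, with a Gaussian process as the mixing
law as in \citet{chowdhury2017}. We follow \citet{kakade2020} in passing to the
spectral norm through a net, and in using nonnegativity of the costs to avoid
moments under the wrong model.

\section{Main Results}

\subsection{The \LC{} algorithm}

Write $\phi^t_h=\phi(x^t_h,u^t_h)$. Given $\lambda>0$, the data before episode $t$
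determine a covariance, a ridge estimate and a log-determinant:
\[
\Sigma^t=\lambda I+\sum_{\tau<t}\sum_{h<H}\phi^\tau_h(\phi^\tau_h)^\top,\quad
\overline W^t=\sum_{\tau<t}\sum_{h<H}x^\tau_{h+1}(\phi^\tau_h)^\top(\Sigma^t)^{-1},\quad
\Gamma_t=\log\det(\Sigma^t/\lambda).
\]
The determinant makes sense in any dimension because $\Sigma^t/\lambda-I$ has finite
rank, and $0=\Gamma_0\le\Gamma_1\le\cdots$. For $t\ge0$ the confidence ball is
\begin{gather}
\Ball^t=\big\{W:\ \|(W-\overline W^t)(\Sigma^t)^{1/2}\|^2\le\beta^t\big\},
\label{eq:ball}\\
\beta^t=C_1\sigma^2\big(\kappa+d+\log t+\Gamma_t\big),\label{eq:beta}
\end{gather}
where the term $\log t$ is omitted at $t=0$. The offset $\kappa\ge0$ is arbitrary, and the
reader may take $\kappa=1$ (see Remark~\ref{rem:conventions}).

\begin{algorithm}[h]
\caption{Lower Confidence-based Continuous Control, \LC{} \citep{kakade2020}}
\label{alg:lc3}
\begin{algorithmic}[1]
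\For{$t=0,1,\dots$}
\State Choose $\pi^t\in\Pi$ to minimize $\inf_{W\in\Ball^t}J^\pi(c^t,W)$.\label{line:plan}
\State Run $\pi^t$ for one episode and form $\Ball^{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{asm}[Planning oracle]\label{asm:oracle}
The learner can carry out Line~\ref{line:plan} of Algorithm~\ref{alg:lc3}.
\end{asm}

\subsection{Information Theoretic Regret Bounds}

The complexity of the problem is measured by the expected maximum information gain
\[
\gamma_T(\lambda)=\sup_{\mathcal A}\E_{\mathcal A}[\Gamma_T],
\]
where $\mathcal A$ ranges over all rules for choosing each $\pi^t\in\Pi$ from the past.

\subsubsection*{The General Case, with Bounded Moments}

\begin{asm}[Second moments]\label{asm:moment}
Each $c^t$ is nonnegative, and $V^\pi(c^t)\le\Vmax$ for all $\pi\in\Pi$.
\end{asm}

\begin{theorem}[\LC{} regret bound]\label{thm:main}
Let Assumptions~\ref{asm:oracle} and~\ref{asm:moment} hold. Run \LC{} with
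$C_1=20$, any $\kappa\ge0$, and any $\lambda>0$ such that
$\lambda\|W^\star\|^2\le\sigma^2$. Put
\[
D_T^2=\gamma_T(\lambda)\big(\gamma_T(\lambda)+d+\log T+\kappa\big).
\]
Then for every $T\ge1$,
\[
\E[\Reg_T]\le18\,D_T\sqrt{\Vmax T}.
\]
\end{theorem}

Theorem~3.2 of \citet{kakade2020} takes $\lambda=\sigma^2/\|W^\star\|^2$ and asserts,
for some $C_1,C_2\le20$, that
\begin{equation}\label{eq:original}
\E[\Reg_T]\le C_2\,\widetilde d_T\sqrt{\Vmax HT},\qquad
\widetilde d_T^{\,2}=\gamma_T(\lambda)\big(\gamma_T(\lambda)+d+\log T+H\big).
\end{equation}
For $\kappa=1$ we have $D_T\le\widetilde d_T$, so Theorem~\ref{thm:main} gives
\eqref{eq:original} with $C_2=18$ and a factor $\sqrt H$ to spare.

\begin{corollary}[Finite dimensional, bounded features]
Suppose in addition that $c^t\le1$, $\mathcal H=\R^{d_\phi}$, $\|\phi\|\le B$ and
$\kappa=1$. With $\ell=\log\big(1+THB^2/(\lambda d_\phi)\big)$,
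\[
\E[\Reg_T]\le18H\sqrt{d_\phi\ell\,(d_\phi\ell+d+\log T+1)\,T}.
\]
\end{corollary}

Indeed, we may take $\Vmax=H^2$, and the AM--GM inequality for the eigenvalues of
$\Sigma^T/\lambda$ gives $\Gamma_T\le d_\phi\ell$.

\begin{remark}[Two conventions]\label{rem:conventions}
In two places the printed algorithm of \citet{kakade2020} differs from the one that
their proof analyzes. Our analysis covers both versions.

(i) Their Equation~(3.3) is \eqref{eq:beta} with $\kappa=\lambda$. In their proof
(Lemma~B.5) the term $\lambda\sigma^2$ appears instead as
$\lambda\|W^\star\|^2=\sigma^2$, which corresponds to $\kappa=1$. Theorem~\ref{thm:main} holds for every
$\kappa$, and implies \eqref{eq:original} whenever $\kappa\le H^2$.

(ii) Their pseudocode allows $\Ball^0$ to be any set containing $W^\star$, while
their proof treats it as a ball of the form \eqref{eq:ball}. An arbitrary
$\Ball^0$ affects only the term $t=0$ of our proof, and adds at most $\sqrt{\Vmax}$ to
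the bound. For $\kappa\le H^2$, inequality \eqref{eq:original} then holds with $C_2=20$ as soon as
$\widetilde d_T\sqrt{HT}\ge1/2$.

Appendix~\ref{app:example} shows that \eqref{eq:original} can fail if either
$\kappa=\lambda$ or $\Ball^0$ is left unrestricted, so some such convention is necessary.
\end{remark}

\subsubsection*{The Stabilizing Case, with Bounded Coefficient of Variation}

\begin{asm}[Coefficient of variation]\label{asm:cv}
For some $\alpha\ge0$, we have $\sqrt{V^\pi(c^t)}\le\alpha J^\pi(c^t,W^\star)$ for all
$t$ and all $\pi\in\Pi$.
\end{asm}

Let $\gamma_{2,T}(\lambda)=\sup_{\mathcal A}\E_{\mathcal A}[\Gamma_{T-1}^2]$. The next
result is Theorem~3.8 of \citet{kakade2020}, with the factors $\sqrt H$ and $H$
removed from its two terms.

\begin{theorem}[$J^\star$ regret bound]\label{thm:local}
In the setting of Theorem~\ref{thm:main}, suppose also that
Assumption~\ref{asm:cv} holds and that $J^\star(c^t)\le J^\star$ for all $t$. Then
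for every $T\ge1$,
\[
\E[\Reg_T]\le16\,\alpha J^\star D_T\sqrt T
+242\,\alpha\sqrt{\Vmax}\,\big(D_T^2+\gamma_{2,T}(\lambda)\big).
\]
\end{theorem}

\subsection{Proof Techniques}

The following lemma replaces the difference lemma, the optional stopping lemma,
the self-bounding lemma and the two chi-squared lemmas of
\citet[Lemmas B.1--B.3, C.1, C.2]{kakade2020}.

\begin{lemma}[Simulation by Reflection]\label{lem:sim}
Fix a policy $\pi$, a model $W$, and a cost $c\ge0$ with $V^\pi(c)<\infty$. Let
$S=\sigma^{-2}\sum_{h<H}\|(W-W^\star)\phi(x_h,u_h)\|^2$. Then
\[
J^\pi(c,W^\star)-J^\pi(c,W)\le\sqrt{3\,V^\pi(c)\;\E\log(1+S)},
\]
where the expectation is over a trajectory of $\pi$ in the true system.
\end{lemma}

Let $L$ be the likelihood ratio of $W$ to $W^\star$ on the trajectory. Since costs are
nonnegative, $W$ can look cheaper only through trajectories with $L<1$. It is
therefore enough to control the lower tail of $L$, and for this we want a bound on $1/L$.
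The reflected model $2W^\star-W$ supplies one: its likelihood ratio is exactly
$e^{-S}/L$, so this quantity has mean one.

The form $\log(1+S)$ also shortens the rest of the analysis. It is bounded directly by a multiple of
$\Gamma_{t+1}-\Gamma_t$, so no truncation or separate potential lemma is needed.
Appendix~\ref{app:proofs} contains the complete proofs.

\section{Discussion}

The stopping time in the original analysis and its explicit factors of $H$ both
come from splitting the cost difference over time steps. Both disappear when the
trajectory is treated as a whole.

\paragraph{General costs and policies:} The proofs use only that the total cost is a
nonnegative function of the trajectory and that each control is determined by the
past. They apply unchanged to non-additive costs and history-dependent policies.

\paragraph{Other noise:} The reflection relies on the fact that the product of two
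opposite Gaussian likelihood ratios does not involve the current noise. We do not
treat other noise distributions.

\paragraph{Lower bounds:} We prove upper bounds only. We do not determine the optimal joint
dependence on $H$, $d$ and $\gamma_T(\lambda)$.

\appendix

\section{Additional Notation}

We abbreviate $\gamma=\gamma_T(\lambda)$ and assume it is finite, since otherwise there
is nothing to prove. Thus $\E\Gamma_t\le\gamma$ for $t\le T$. We write $\E_t$ for
expectation given everything up to and including the choice of $\pi^t$.

Let $\xi_1,\dots,\xi_n$ be successive noise vectors, and let $a_1,\dots,a_n\in\R^d$ be
\emph{predictable}, meaning that $a_i$ is determined before $\xi_i$ is drawn. Then
\begin{equation}\label{eq:meanone}
L(a):=\prod_{i=1}^n\exp\Big(\langle a_i,\xi_i\rangle-\tfrac12\|a_i\|^2\Big)
\qquad\text{satisfies}\qquad \E L(a)=1,
\end{equation}
because each factor is positive and has conditional mean one given the past.

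\section{Lower Confidence Bound based Analysis}\label{app:proofs}

\subsection{Simulation Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Let $a_h=(W-W^\star)\phi(x_h,u_h)/\sigma$ and $L=L(a)$. The transition density under $W$
divided by that under $W^\star$ is
$\exp(-\frac12\|\xi_h-a_h\|^2+\frac12\|\xi_h\|^2)$, so $L$ is the likelihood ratio of
the trajectory. Put $f=(1-L)_+^2\in[0,1]$. Since $c\ge0$, Cauchy--Schwarz gives
\[
J^\pi(c,W^\star)-J^\pi(c,W)=\E\Big[(1-L)\sum_{h<H}c(x_h,u_h)\Big]\le\sqrt{V^\pi(c)\,\E f},
\]
where the left side may be $-\infty$. Now $L+1/L=2+(1-L)^2/L\ge2+f$, and
$e^{-S}/L=L(-a)$. Hence, by \eqref{eq:meanone},
\[
\E\big[e^{-S}(2+f)\big]\le\E L(a)+\E L(-a)=2 .
\]
Subtracting both sides from $\E[2+f]$ yields
\[
\E f\le\E\big[(1-e^{-S})(2+f)\big]\le3\,\E\big[1-e^{-S}\big]\le3\,\E\log(1+S).
\]
The last step integrates $e^{-s}\le1/(1+s)$ over $[0,S]$.
\end{proof}

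\subsection{Regret Analysis (and proofs of Theorems~\ref{thm:main} and~\ref{thm:local})}

Define
\[
r_t=J^{\pi^t}(c^t,W^\star)-J^\star(c^t),\qquad
b_t=\frac{4\beta^t}{\sigma^2},\qquad
\delta_t=\sqrt{3\,b_t\,\E_t[\Gamma_{t+1}-\Gamma_t]}.
\]
Then $\E[\Reg_T]=\sum_{t<T}\E r_t$ and $0\le r_t\le\sqrt{\Vmax}$. Also
$1\le b_t\le80(\kappa+d+\log T+\Gamma_t)$ for $t<T$.

\begin{lemma}[Regret of One Episode]\label{lem:episode}
If $W^\star\in\Ball^t$, then $r_t\le\sqrt{V^{\pi^t}(c^t)}\;\delta_t$.
\end{lemma}

\begin{proof}
Let $M=(\Sigma^t)^{-1/2}\big(\sum_{h<H}\phi^t_h(\phi^t_h)^\top\big)(\Sigma^t)^{-1/2}\succeq0$,
so that $\log\det(I+M)=\Gamma_{t+1}-\Gamma_t$. Any $W\in\Ball^t$ has
$\|(W-W^\star)(\Sigma^t)^{1/2}\|^2\le4\beta^t$ by the triangle inequality. Along episode
$t$, the quantity $S$ of Lemma~\ref{lem:sim} is therefore at most $b_t\tr M$.
By Bernoulli's inequality and $1+\tr M\le\det(I+M)$,
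\[
\log(1+S)\le b_t\log(1+\tr M)\le b_t(\Gamma_{t+1}-\Gamma_t).
\]
Lemma~\ref{lem:sim}, applied conditionally on the past, now gives
\[
J^{\pi^t}(c^t,W^\star)-\inf_{W\in\Ball^t}J^{\pi^t}(c^t,W)\le\sqrt{V^{\pi^t}(c^t)}\;\delta_t .
\]
The infimum is at most $J^\star(c^t)$, by the choice of $\pi^t$ and because $W^\star\in\Ball^t$.
\end{proof}

The next lemma is proved in Appendix~\ref{app:confidence}. Its bound is proportional
to $\gamma$, which is why our theorems have no additive constant even when $\gamma$ is small.

\begin{lemma}[Confidence Ball]\label{lem:confidence}
We have $W^\star\in\Ball^0$, and $\Pr(W^\star\notin\Ball^t)\le\gamma/t^2$ for
$1\le t\le T$. In particular, $\sum_{t<T}\Pr(W^\star\notin\Ball^t)\le2\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Cauchy--Schwarz and telescoping,
\begin{equation}\label{eq:sumdelta}
\sum_{t<T}\E\delta_t\le\sqrt{3\sum_{t<T}\E b_t}\;\sqrt{\E\Gamma_T}
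\le\sqrt{240\,T(\kappa+d+\log T+\gamma)\,\gamma}\le16\,D_T\sqrt T.
\end{equation}
Use Lemma~\ref{lem:episode} when $W^\star\in\Ball^t$, and $r_t\le\sqrt{\Vmax}$ otherwise.
By Lemma~\ref{lem:confidence} and $\gamma\le D_T$,
\[
\E[\Reg_T]\le\sqrt{\Vmax}\,\big(16\,D_T\sqrt T+2\gamma\big)\le18\,D_T\sqrt{\Vmax T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We may assume $\alpha\ge1$, since otherwise Jensen's inequality forces all expected costs to vanish.
If $W^\star\in\Ball^t$, two uses of Lemma~\ref{lem:episode} give
\[
r_t\le\alpha(J^\star+r_t)\,\delta_t\le\alpha J^\star\delta_t+\alpha\sqrt{\Vmax}\,\delta_t^2 .
\]
The other episodes contribute at most $2\gamma\sqrt{\Vmax}\le2\alpha D_T^2\sqrt{\Vmax}$ in
expectation. In view of \eqref{eq:sumdelta}, it remains to show that
$\sum_{t<T}\E\delta_t^2\le240(D_T^2+\gamma_{2,T}(\lambda))$. As $b_t$ is known before episode
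$t$ and is nondecreasing,
\[
\sum_{t<T}\E\delta_t^2\le3\,\E[b_{T-1}\Gamma_T]
\le240\Big((\kappa+d+\log T)\gamma+\E\Gamma_{T-1}^2+\E\big[\Gamma_{T-1}(\Gamma_T-\Gamma_{T-1})\big]\Big).
\]
Let $\Phi$ have the $H$ features of episode $T-1$ as its columns. Then
\[
\Gamma_T-\Gamma_{T-1}=\log\det\big(I+\Phi^\top(\Sigma^{T-1})^{-1}\Phi\big)
\le\log\det\big(I+\Phi^\top\Phi/\lambda\big).
\]
Under $\E_{T-1}$, the right side is distributed as $\Gamma_1$ for a learner whose first policy
is $\pi^{T-1}$, so its conditional mean is at most $\gamma$. Thus
$\E[\Gamma_{T-1}(\Gamma_T-\Gamma_{T-1})]\le\gamma^2$, as required.
\end{proof}

\subsection{Confidence Bound Analysis}\label{app:confidence}

\begin{proof}[Proof of Lemma~\ref{lem:confidence}]
Index the steps before episode $t$ by $i$, and write $\Sigma=\Sigma^t$ and
$Z=\sum_i\xi_i\phi_i^\top\Sigma^{-1/2}$. Substituting the dynamics into the formula for $\overline W^t$ gives
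$(\overline W^t-W^\star)\Sigma^{1/2}=\sigma Z-\lambda W^\star\Sigma^{-1/2}$.
The last term has norm at most $\sqrt\lambda\,\|W^\star\|\le\sigma$, so
\begin{equation}\label{eq:error}
\sigma^{-2}\|(\overline W^t-W^\star)\Sigma^{1/2}\|^2\le(1+\|Z\|)^2\le5+\tfrac54\|Z\|^2 .
\end{equation}
For $t=0$ we have $Z=0$, and hence $W^\star\in\Ball^0$. Now let $t\ge1$.

Fix a unit vector $w\in\R^d$. Let $g$ have i.i.d.\ $\mathcal N(0,1/\lambda)$ coordinates in
an orthonormal basis of $\mathcal H$, independent of the data. Given $g$, the vectors
$a_i=\langle g,\phi_i\rangle w$ are predictable, so $\E L(a)=1$ by
\eqref{eq:meanone}.\footnote{In infinite dimension, $\langle g,\phi\rangle$ denotes the
coordinate series, which converges almost surely for each fixed $\phi$. By Fubini's theorem, for
almost every $g$ it almost surely converges at all the $\phi_i$. Given the data, the variables
$\langle g,\phi_i\rangle$ have the same joint law as for $g\sim\mathcal N(0,I/\lambda)$ on
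the span of the $\phi_i$, so the integral over $g$ is finite dimensional.}
Integrate over $g$ first. With $s=\sum_i\langle w,\xi_i\rangle\phi_i=\Sigma^{1/2}Z^\top w$,
completing the square gives
\[
\E_gL(a)=\E_g\exp\Big(\langle g,s\rangle-\tfrac12\sum_i\langle g,\phi_i\rangle^2\Big)
=\exp\Big(\tfrac12\|Z^\top w\|^2-\tfrac12\Gamma_t\Big).
\]
The nonnegative variable $Y_w=\big(e^{\|Z^\top w\|^2/2}-1\big)e^{-\Gamma_t/2}$ therefore has mean
$\E[1-e^{-\Gamma_t/2}]\le\gamma/2$.

Take a maximal $\frac12$-separated subset $N$ of the unit sphere in $\R^d$. It is a
$\frac12$-net, and $|N|\le5^d$ by comparing volumes. Approximating a top singular vector of $Z$
shows that some $w\in N$ has $\|Z^\top w\|\ge\|Z\|/2$.
If $W^\star\notin\Ball^t$, then \eqref{eq:error} and $C_1=20$ give
$\|Z\|^2>16(d+\log t+\Gamma_t)-4$, and so for this $w$,
\[
Y_w>\big(t^2e^{2\Gamma_t}e^{2d-1/2}-1\big)e^{-\Gamma_t/2}
\ge t^2\big(e^{2d-1/2}-1\big)\ge\tfrac12\,5^dt^2 .
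\]
The last inequality holds for $d=1$, and persists for larger $d$ because $e^2>5$.
Since $\E\sum_{w\in N}Y_w\le\frac12 5^d\gamma$, Markov's inequality gives
$\Pr(W^\star\notin\Ball^t)\le\gamma/t^2$.
\end{proof}

\section{An Example for Remark~\ref{rem:conventions}}\label{app:example}

This example is not used in the proofs. Take $d=1$, $H=2$, $\sigma=1$, $x_0=0$,
$\mathcal U=\{0,1\}$ and $\phi(x,u)=u$. Let $\Pi$ consist of the two constant policies, let
$W^\star=\eta\in(0,1)$ and $\lambda=\eta^{-2}$, and use the cost
$c(x,u)=\mathbf 1\{x>0\}+u/10$ in every episode. We may take $\Vmax=2$, and
$\gamma_T(\lambda)=\log(1+2T\eta^2)$. For fixed $T$, the bound in
\eqref{eq:original} thus tends to $0$ as $\eta\to0$.

Under a model $W$, the policy $u\equiv0$ has expected cost $1/2$, and the policy $u\equiv1$ has
expected cost $1/5+\Pr(W+\xi_0>0)$. Whenever $-1\in\Ball^t$, the algorithm therefore plays
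$u\equiv1$, and $r_t\ge1/5$. This happens at $t=0$ if $\Ball^0=[-1,1]$. If $\kappa=\lambda$, it
happens at $t=1$ with probability tending to one, because $\Ball^1$ is then an
interval whose center tends to $0$ in probability and whose radius tends to $\sqrt{20}$. For any other
fixed $C_1>0$, the same argument works after replacing $1/10$ by a small enough constant and $-1$ by $-\sqrt{C_1}/2$.

\end{document}
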